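# Optimal Neighborhoods for Local Best-fit Flats via a Single Normal Direction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Zhang, Szlam, Wang and Lerman that justifies choosing local neighborhoods by Jones' $\beta_2$ numbers. For a sum of Lebesgue measures on thin tubes around affine subspaces, the theorem places the first local minimum of $\beta_2$ between $r_0$ and $1.09\,r_0$, where $r_0$ is the distance to the nearest other tube. The original proof locates a best-fit flat for that tube. We instead test an arbitrary flat against one of its normal vectors and apply Jensen's inequality. This gives one explicit lower bound, valid in all dimensions, from which the theorem follows with its original hypotheses and constants.

## 1 Introduction

Trajectories of points on rigidly moving objects [6] and images of faces under changing light [2] lie near unions of low-dimensional affine subspaces. Hybrid Linear Modeling (HLM) is the task of recovering such a union from data. One is given points of $\mathbb R^D$ scattered around $K$ affine subspaces of dimension $d$, called $d$-flats, and must group the points by flat. The available algorithms are surveyed in [15], and guarantees for some of them are proved in [3, 12, 14].

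Local methods fit a flat to a neighborhood of a data point, so they depend on the size of that neighborhood. It must be wide compared with the noise and yet avoid the other flats. Local principal components and their dependence on scale have been studied for dimension estimation [13], tangent space estimation [10] and clustering [1, 4]. Zhang, Szlam, Wang and Lerman [17, 18] select the scale with an $\ell_2$ version of the $\beta$ numbers of Jones [9] and David and Semmes [7]: they enlarge the neighborhood until $\beta_2$ stops decreasing. For recent uses of these numbers in data analysis, see [16].

Theorem 1 of [18] shows that this rule finds nearly the right radius in a continuous model. A version up to comparability constants was stated in [17]. The only earlier proof of the theorem that we know is in the appendix of [18].

This note makes the following contributions.

- We prove the theorem with unchanged hypotheses and constants. Its main inequality comes from a direct lower bound on $\beta_2$ that does not require finding a best-fit flat.
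- We show that the single radius $1.088\,r_0$ works for every admissible configuration.
- We prove two facts needed for the full statement that are only asserted or illustrated in [18]. The axis of a tube is its best-fit flat, and $\beta_2$ continues to decrease slightly beyond $r_0$.

Section 2 states the theorem and compares the two proofs. Section 3 mentions some open directions. The complete proof is in the Appendix.

## 2 The local best-fit flats heuristic and its analysis

### 2.1 Choosing the neighborhood

Fix $1\le d<D$ and put $m=D-d$. For a measure $\mu$ on $\mathbb R^D$ and a ball $B(\mathbf x,r)$ of positive measure, the scale-invariant fitting error is defined by

$$
\beta_2^2(\mathbf x,r)=\min_{d\text{-flats }L}\ \frac{1}{r^2\,\mu(B(\mathbf x,r))}\int_{B(\mathbf x,r)}\operatorname{dist}(\mathbf y,L)^2\,\mathrm d\mu(\mathbf y). \tag{1}
$$

The model consists of $K\ge2$ flats $L_1,\dots,L_K$ of dimension $d$ and a width $w>0$. Let $\mu_i$ be Lebesgue measure on the tube $T_i=\{\mathbf x:\operatorname{dist}(\mathbf x,L_i)<w\}$, and let $\mu=\sum_{i=1}^K\mu_i$. Fix an index $i^*$ and a point $\mathbf x^*\in L_{i^*}$. The largest open ball around $\mathbf x^*$ that avoids the other tubes has radius

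$$
r_0=\operatorname{dist}\Big(\mathbf x^*,\bigcup_{i\ne i^*}T_i\Big).
$$

The heuristic estimates $r_0$ by the first local minimum of $r\mapsto\beta_2(\mathbf x^*,r)$, that is, by the scale at which its initial descent ends. Scales $r\le w$, where the function is constant, are not counted.

#### 2.1.1 Theoretical justification

**Theorem 1** (Zhang, Szlam, Wang and Lerman [18]). *Suppose that $w<r_0$.*

*(a) The function $r\mapsto\beta_2(\mathbf x^*,r)$ is constant on $(0,w]$ and strictly decreasing on $[w,r_0]$.*

*Suppose in addition that*

$$
\frac{w}{r_0}<\begin{cases}\min\left(0.02,\sqrt{\dfrac{D+1}{150\sqrt2\,(D-1)K}}\right)&\text{if }d=1,\\[3mm] \min\left(0.02,\sqrt{\dfrac{D-d+2}{6\cdot50^{d/2}\,(D-d)K}}\right)&\text{if }d>1.\end{cases} \tag{2}
$$

*(b) There is $r^*\in(r_0,1.09\,r_0)$ with $\beta_2(\mathbf x^*,r^*)>\beta_2(\mathbf x^*,r_0)$. One may always take $r^*=1.088\,r_0$.*

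*(c) The first local minimum lies in $(r_0,1.09\,r_0)$. More precisely, for some $\eta>0$ the function is strictly decreasing on $[w,r_0+\eta]$ and has a local minimizer in $[r_0+\eta,r^*)$.*

The second sentences of (b) and (c) are small additions to the statement in [18].

Part (b) comes from comparing two estimates. Write $\varepsilon=w/r_0$ and $t_+=\max(t,0)$. Assuming only $\varepsilon<1$, we show that

$$
\beta_2^2(\mathbf x^*,r_0)\le\frac{m}{m+2}\,\varepsilon^2 \tag{3}
$$

and that, for $1<s\le3/2$,

$$
\beta_2^2(\mathbf x^*,s\,r_0)\ge\frac1{K(d+2)}\left(1-\frac{(1+\varepsilon)^2+\varepsilon^2}{s^2}\right)_+^{d/2+1}. \tag{4}
$$

For fixed $K$, $d$ and $s$, the bound in (4) has a positive limit as $\varepsilon\to0$, while the bound in (3) tends to zero. We therefore also recover the observation of [18] that one can take $r^*/r_0\to1$ as $w/r_0\to0$.

### 2.2 Comparison with the original proof

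We keep three ingredients of [18]: the rescaling argument for (a), the bound (3), and the idea of retaining only the two nearest tubes in the integral in (1).

The proofs differ in the lower bound, which occupies most of the appendix of [18]. There the authors estimate the joint center of mass of the two tubes. They then identify the best flat through that point for the second tube by ordering three groups of second moments. This requires inner and outer cylinders for both tubes, two auxiliary radii and an auxiliary condition. The final comparison is carried out separately for $d=1$ and $d>1$.

We need none of these steps. The point $\mathbf x^*$ and the nearest other flat span $d+1$ dimensions, so every $d$-flat has a normal vector within that span. This is the dimension count familiar from the Courant–Fischer theorem. Along that normal the problem is one-dimensional, and it reduces to the inequality $c^2+(a-c)^2\ge a^2/2$.

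We also note that a $d$-dimensional ball of radius $\rho$ has variance $\rho^2/(d+2)$ in each of its directions. The appendix of [18] (arXiv version) uses $d\rho^2/(d+2)$ and $\rho^2/3$ in this role, which agree with that value only for $d=1$. The proof below confirms that the constants in (2) are nevertheless valid for all $d$.

## 3 Conclusions and future work

The rise of $\beta_2$ when a ball reaches a second flat can be detected in a single direction, and this is enough for the theorem of [18] with its stated constants. The bound (4) discards the transversal spread of the first tube, so we do not claim that it gives the sharp rate at which the first local minimum approaches $r_0$. It would be useful to have equally explicit bounds for finite samples and for unbounded noise.

## Appendix A. Proof of Theorem 1

After translating, dilating and relabeling, we may assume that $\mathbf x^*=\mathbf 0$, $r_0=1$, $i^*=1$, and that $T_2$ is a nearest other tube. Thus $w=\varepsilon<1$ and $\operatorname{dist}(\mathbf 0,L_2)=1+w$. Write $B_r=B(\mathbf 0,r)$ and $\beta(r)=\beta_2(\mathbf 0,r)$, and let $P_E$ denote orthogonal projection onto a subspace $E$.

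We use two standard facts. First, if $X$ is uniform in the ball of radius $\rho$ about the origin of a $k$-dimensional subspace $E$, then polar coordinates and symmetry give

$$
\mathbb E\|X\|^2=\frac{k\rho^2}{k+2},\qquad \mathbb E(\mathbf u\cdot X)^2=\frac{\rho^2}{k+2}\,\|P_E\mathbf u\|^2\quad(\mathbf u\in\mathbb R^D). \tag{5}
$$

Second, for a probability measure of bounded support, the least mean squared distance to a $d$-flat is the sum of the $m$ smallest eigenvalues of the covariance matrix (see, e.g., [11, Proposition 3.1]).

### A.1 Scales up to $r_0$: proof of (a) and (3)

Let $(X',X'')\in L_1\times L_1^\perp$ be uniform in the unit ball, and put

$$
g(t)=\mathbb E\big[\,\|X''\|^2\ \big|\ \|X''\|<t\,\big],\qquad t>0.
$$

The function $g$ is continuous, and by (5) it equals $m/(D+2)$ for $t\ge1$. The density $p(t)\propto t^{m-1}(1-t^2)^{d/2}$ of $\|X''\|$ is positive on $(0,1)$, so

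$$
g'(t)=\frac{p(t)\,\big(t^2-g(t)\big)}{\mathbb P(\|X''\|<t)}>0\qquad(0<t<1). \tag{6}
$$

For $r\le1$ the ball $B_r$ meets only $T_1$. After dilation by $1/r$, the normalized restriction of $\mu$ to $B_r$ is therefore the law of $(X',X'')$ given $\|X''\|<t$, where $t=w/r$. By symmetry, this law has mean zero and covariance $\alpha P_{L_1}+\gamma P_{L_1^\perp}$. Applying (5) with $X''$ fixed to compute $\alpha$, and using $g(t)\le m/(D+2)$, we get

$$
\gamma=\frac{g(t)}m\le\frac1{D+2}\le\frac{1-g(t)}{d+2}=\alpha, \tag{7}
$$

with strict inequalities when $t<1$. Hence

$$
\beta^2(r)=m\gamma=g(w/r)\qquad(0<r\le1), \tag{8}
$$

which proves (a).

Given $X'$ and the event $\|X''\|<w$, the vector $X''$ is uniform in a centered $m$-dimensional ball of radius at most $w$. By (5), $g(w)\le mw^2/(m+2)$, which is (3).

### A.2 Scales beyond $r_0$: proof of (4)

Fix $1<r\le3/2$. Write $L_i=\mathbf y_i+E_i$, where $E_i$ is a linear subspace and $\mathbf y_i\perp E_i$. The tube $T_i$ is the disjoint union of the flats $\mathbf z+E_i$ with $\mathbf z\in E_i^\perp$ and $\|\mathbf z-\mathbf y_i\|<w$. Let $Z_i$ be uniform on this set of points $\mathbf z$.

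The flat $\mathbf z+E_i$ meets $B_r$ in a possibly empty $d$-dimensional disc with center $\mathbf z$ and radius $\rho(\mathbf z)=(r^2-\|\mathbf z\|^2)_+^{1/2}$. By Fubini's theorem, $\mu_i(B_r)=v\,\mathbb E\,\rho(Z_i)^d$, where $v>0$ depends only on $d$, $m$ and $w$. Since $\|Z_1\|<w<1<\|Z_2\|$ and $\rho\le r$,

$$
\mu_2(B_r)\le\mu_1(B_r),\qquad \mu(B_r)\le Kvr^d. \tag{9}
$$

Now let $L$ be any $d$-flat, and put $\mathbf e=\mathbf y_2/\|\mathbf y_2\|$. The space $E_2\oplus\mathbb R\mathbf e$ has dimension $d+1$, so it contains a unit vector $\mathbf u$ normal to $L$. Then $L$ lies in a hyperplane $\{\mathbf u\cdot\mathbf x=c\}$, and so $\operatorname{dist}(\mathbf x,L)\ge|\mathbf u\cdot\mathbf x-c|$. The restriction of $\mu_1$ to $B_r$ has mean zero, whence

$$
\int_{B_r}(\mathbf u\cdot\mathbf x-c)^2\,\mathrm d\mu_1\ge c^2\mu_1(B_r)\ge c^2\mu_2(B_r).
$$

Since $\mu\ge\mu_1+\mu_2$, it follows that

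$$
\int_{B_r}\operatorname{dist}(\mathbf x,L)^2\,\mathrm d\mu\ \ge\ \int_{B_r}\big[c^2+(\mathbf u\cdot\mathbf x-c)^2\big]\,\mathrm d\mu_2. \tag{10}
$$

Put $\tau=\mathbf u\cdot\mathbf e$, so that $\|P_{E_2}\mathbf u\|^2=1-\tau^2$. Consider a nonempty disc of $T_2\cap B_r$, with center $\mathbf z$ and radius $\rho$. Since $\mathbf z\perp E_2$ and $\mathbf e\cdot\mathbf z>1$, we have $|\mathbf u\cdot\mathbf z|\ge|\tau|$. By (5), the average over this disc of the bracket in (10) is

$$
c^2+(\mathbf u\cdot\mathbf z-c)^2+(1-\tau^2)\frac{\rho^2}{d+2}\ \ge\ \frac{\tau^2}2+(1-\tau^2)\frac{\rho^2}{d+2}\ \ge\ \frac{\rho^2}{d+2}.
$$

The last step uses $\rho^2\le r^2-1\le5/4<(d+2)/2$.

We integrate over the discs and apply Jensen's inequality to the convex function $t\mapsto(r^2-t)_+^{d/2+1}$:

$$
\int_{B_r}\operatorname{dist}(\mathbf x,L)^2\,\mathrm d\mu\ \ge\ \frac v{d+2}\,\mathbb E\,\rho(Z_2)^{d+2}\ \ge\ \frac v{d+2}\big(r^2-\mathbb E\|Z_2\|^2\big)_+^{d/2+1}.
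$$

Here $\mathbb E\|Z_2\|^2=\|\mathbf y_2\|^2+\mathbb E\|Z_2-\mathbf y_2\|^2\le(1+w)^2+w^2$. Dividing by $r^2\mu(B_r)$ and using (9) gives (4).

### A.3 The constants: proof of (b)

Put $b_1=1/30$ and $b_d=1/6$ for $d>1$. Since $150\sqrt2=30\sqrt{50}$, (2) and (3) give

$$
\beta^2(1)<\frac{b_d}{50^{d/2}K}.
$$

Take $r^*=1.088$. From $w<0.02$ we get $(1+w)^2+w^2<1.0408<0.88\,(r^*)^2$. So (4) gives

$$
\beta^2(r^*)\ge\frac{0.12^{\,d/2+1}}{K(d+2)}=\frac{a_d}{50^{d/2}K},\qquad\text{where } a_d=\frac{0.12\cdot6^{d/2}}{d+2}.
$$

We have $a_1=0.04\sqrt6>1/30$ and $a_2=0.18>1/6$. Also $a_{d+1}/a_d=\sqrt6\,(d+2)/(d+3)>1$. Thus $a_d>b_d$ for all $d$, and $\beta(r^*)>\beta(1)$.

### A.4 The left endpoint: proof of (c)

It remains to show that the descent does not end at $r=1$ itself. Remark 1 of [18] discusses this for two perpendicular lines in the plane. In general it holds because $\beta^2$ is continuously differentiable near $1$.

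In polar coordinates, each moment of $\mu$ on $B_r$ is the integral, over radii up to $r$, of an integral over a sphere. A sphere of radius greater than $w$ is not contained in the quadric $\partial T_i$, so it meets that quadric in a set of surface measure zero. By dominated convergence, the spherical integrals are continuous at such radii. The covariance matrix $\Sigma(r)$ of the normalized restriction of $\mu$ to $B_r$ is therefore $C^1$ on $(w,\infty)$. In particular, $\beta$ is continuous there.

By (7), the $m$ smallest eigenvalues of $\Sigma(1)$ are separated from the others. Their sum $r^2\beta^2(r)$ is then $C^1$ near $r=1$, since it equals $\frac1{2\pi i}\oint\lambda\operatorname{tr}\big[(\lambda I-\Sigma(r))^{-1}\big]\,\mathrm d\lambda$ over a fixed circle enclosing only those eigenvalues. Computing from the left with (8) and (6), we find

$$
(\beta^2)'(1)=-w\,g'(w)<0.
$$

Hence $\beta$ is strictly decreasing on $[w,1+\eta]$ for some $\eta>0$. Since $\beta(r^*)>\beta(1)$, we have $1+\eta<r^*$, and the minimum of $\beta$ over $[1,r^*]$ is attained in $[1+\eta,r^*)$. This proves (c) and completes the proof of Theorem 1. ∎

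**Remark 1.** The phrase "first local minimum" in [18] takes for granted that the local minimizers in $(w,\infty)$ have a least element. The proof above does not use this, and places their infimum in $(r_0,1.09\,r_0)$ regardless. The infimum is in fact attained, for general reasons. By [5], the volumes of a semialgebraic family of bounded sets form a function definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$. The moments of each $\mu_i$ on $B_r$ are differences of such volumes, so $\beta$ is definable. By the monotonicity theorem [8], its domain splits into finitely many intervals on each of which it is constant or strictly monotone. The point where its initial descent ends is thus itself a local minimizer.

## References

1. E. Arias-Castro, G. Lerman, T. Zhang. Spectral clustering based on local PCA. *J. Mach. Learn. Res.* 18 (2017).
2. R. Basri, D. Jacobs. Lambertian reflectance and linear subspaces. *IEEE Trans. Pattern Anal. Mach. Intell.* 25 (2003).
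3. G. Chen, G. Lerman. Foundations of a multi-way spectral clustering framework for hybrid linear modeling. *Found. Comput. Math.* 9 (2009).
4. G. Chen, M. Maggioni. Multiscale geometric and spectral analysis of plane arrangements. *CVPR* (2011).
5. G. Comte, J.-M. Lion, J.-P. Rolin. Nature log-analytique du volume des sous-analytiques. *Illinois J. Math.* 44 (2000).
6. J. Costeira, T. Kanade. A multibody factorization method for independently moving objects. *Int. J. Comput. Vis.* 29 (1998).
7. G. David, S. Semmes. Singular integrals and rectifiable sets in $\mathbb R^n$: au-delà des graphes lipschitziens. *Astérisque* 193 (1991).
8. L. van den Dries, C. Miller. Geometric categories and o-minimal structures. *Duke Math. J.* 84 (1996).
9. P. W. Jones. Rectifiable sets and the traveling salesman problem. *Invent. Math.* 102 (1990).
10. D. N. Kaslovsky, F. G. Meyer. Non-asymptotic analysis of tangent space perturbation. arXiv:1111.4601.
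11. G. Lerman, J. T. Whitehouse. Least squares approximations of measures via geometric condition numbers. arXiv:1008.2041.
12. G. Lerman, T. Zhang. Robust recovery of multiple subspaces by geometric $l_p$ minimization. *Ann. Statist.* 39 (2011).
13. A. V. Little, Y.-M. Jung, M. Maggioni. Multiscale estimation of intrinsic dimensionality of data sets. *AAAI Fall Symposium* (2009).
14. M. Soltanolkotabi, E. J. Candès. A geometric analysis of subspace clustering with outliers. *Ann. Statist.* 40 (2012).
15. R. Vidal. Subspace clustering. *IEEE Signal Process. Mag.* 28 (2011).
16. P. Wen, Z. Nie, L. Zou, Y. Cao, X. Yang. $\beta$-number and its applications to data science. arXiv:2611.19379.
17. T. Zhang, A. Szlam, Y. Wang, G. Lerman. Randomized hybrid linear modeling by local best-fit flats. *CVPR* (2010). arXiv:1005.0858.
18. T. Zhang, A. Szlam, Y. Wang, G. Lerman. Hybrid linear modeling via local best-fit flats. *Int. J. Comput. Vis.* 100 (2012). arXiv:1010.3460.
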